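# Which Elo-type Updates Preserve Transitivity?

Claude

*Autonomous unpublished manuscript*

## Abstract

Elo ratings can list the players of a transitive game in the wrong order, and the online hyperbolic Elo rating, designed to repair this, stores a statistic for every pair of players. We ask when the repair is possible within Elo's own format: the winner of a match takes $W(x)$ points from the loser, where $x$ is the winner's rating minus the loser's. Let $W$ be positive, continuous, bounded and eventually nonincreasing, and suppose that $W(-x)/W(x)$ and $W(2x)/W(x)$ have limits as $x\to\infty$. We show that the leaderboard is almost surely eventually correct in every transitive game without ties if and only if these limits are $1$ and $0$. In that case, in any game without ties, the leaderboard freezes with each player beating the next. This holds from any initial ratings, under any adaptive matchmaking that keeps the probability of each pair bounded below. One such rule multiplies Elo's award by the winner's expected score. We find the asymptotic shape of its ratings, and prove a polynomial convergence bound for a time-varying version in transitive games without ties under fixed matchmaking.

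## 1 INTRODUCTION

The Elo system [1] stores one number per player. After a match the winner takes points from the loser, and the amount depends only on their rating difference. A basic requirement for such a system is that it find the right order whenever a right order exists. This is the case when the game is *transitive*, meaning that the relation "wins more often than it loses against" is transitive.

Elo does not meet this requirement. Bertrand, Czarnecki and Gidel [2] showed that it can misorder a transitive game even with unlimited data. Tang, Wang and Jin [3] showed that uneven matchmaking can make it fail under much stronger transitivity assumptions. The Markov chain analyses of Elo in [4, 5] assume that outcomes are generated by true ratings.

Vadori and Savani [6] repaired the batch rating. They apply $\frac1\beta\tanh(\beta\,\cdot)$ to the payoffs before computing Elo ratings, and obtain an ordinal potential when $\beta$ is large enough for the game at hand. Their online version keeps a running average for each pair of players. They leave its analysis open, and report knowing no way to avoid the averages. For their objective the obstacle is real, since the mean of any function of one win or loss is affine in the win probability.

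Work on noisy sorting [7, 8] recovers the order from stored comparisons, while convex pairwise losses are known to be inconsistent for ranking [9]. Closest to us, Lanctot et al. [10] rate agents by minimizing a nonconvex sigmoid loss over a box, and propose its stochastic gradient as an online update. They prove that a global minimizer gives a Condorcet winner the top rating, and note that the gradient method comes without guarantees. Zhang and Chen [11] use the same loss to initialize a local search. The sigmoid rule below is the update of [10] without the box. What is new here is its analysis, and the classification to which it belongs.

**Outline of the paper.** Section 2 first shows that no rating depending analytically on the game preserves transitivity. We therefore let the ratings spread out, ask only that their order converge, and determine the update rules for which the limiting order is right. Section 3 studies the sigmoid rule in more detail. All proofs are in the appendix.

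**Our contributions.** *Classification.* Under mild regularity, two conditions on the tails of $W$ are necessary and sufficient for an Elo-type rule to preserve transitivity in games without ties (Theorem 1). A rule satisfying them needs no pairwise statistics, no decreasing step size and no knowledge of the game. *Games with cycles.* In any game without ties the same rules find a Hamiltonian path, and hence order the layers of the game correctly. The matchmaker may be adversarial, subject to a lower bound on match probabilities. *Asymptotics and rates.* The sigmoid ratings grow like $\log t$ times the centered rank (Theorem 2). With a decreasing step size and rating decay, the order of a transitive game without ties is found in polynomially many matches under fixed matchmaking (Theorem 3).

## 2 ONLINE ORDINAL RATING: FROM ELO TO HAMILTONIAN PATHS

**Notations.** We write $\sigma(x):=(1+e^{-x})^{-1}$. Its derivative $\sigma'(x)=\sigma(x)\sigma(-x)$ satisfies $\frac14e^{-|x|}\le\sigma'(x)\le e^{-|x|}$. The standard basis of $\mathbb R^n$ is $(e_i)$.

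**Setup and definitions.** As in [6], a game on $n\ge2$ players is an antisymmetric matrix $P$ with entries in $[-1,1]$. When $i$ meets $j$, player $i$ scores $y\in\{0,\frac12,1\}$. Conditionally on the past and on the pair, $\mathbb E[2y-1]=P_{ij}$. We say that $i$ *beats* $j$ if $P_{ij}>0$. The game is *regular*, or without ties, if $P_{ij}\ne0$ for all $i\ne j$. Individual matches may still be drawn.

A *Hamiltonian path* is a list of all the players in which each beats the next. The *layers* of a regular game are the strongly connected components of the relation "beats". They are linearly ordered, and each player beats everyone in the lower layers. A regular game is transitive exactly when its layers are single players.

We start with an obstruction, in the spirit of Arrow's theorem, which shows that the failure of Elo is not due to its particular formula.

**Proposition 1. (Analytic ratings do not preserve transitivity)** *Let $R$ be a real-analytic map from the open cube $(-1,1)^3$ of three-player games to $\mathbb R^3$. Suppose that $P_{ij}>0$ implies $R_i(P)\ge R_j(P)$ for every regular transitive $P$. Then $R_1=R_2=R_3$ identically.*

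By the implicit function theorem, this applies to the batch Elo rating and to the hyperbolic Elo rating with any fixed $\beta$. The rules that succeed below avoid the obstruction because their ratings have no finite limit.

**Definition 1. (Elo-type rule)** An Elo-type rule is a bounded continuous function $W:\mathbb R\to(0,\infty)$ that is nonincreasing on some half-line $[x_0,\infty)$. It acts on ratings $\theta\in\mathbb R^n$ as follows. If $i$ scores $y$ against $j$, then

$$
\theta\leftarrow\theta+\big[\,y\,W(\theta_i-\theta_j)-(1-y)\,W(\theta_j-\theta_i)\,\big](e_i-e_j).\tag{1}
$$

Elo is the rule $W(x)=K\sigma(-x)$. We write $\theta^t$ for the ratings at time $t$. The *leaderboard* lists the players by decreasing rating, with equal ratings ordered by index. Consecutive players on it are *neighbors*.

**Definition 2. (Admissible matchmaking)** The choice of the next pair may depend on the whole past. It is admissible if, for some $q>0$, one of the following conditions holds at all times, conditionally on the past.

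- **(M1)** Every pair meets with probability at least $q$.
- **(M2)** For every ordered pair $(i,j)$ of neighbors, the probability that they meet and $i$ wins is at least $q$.

Condition (M1) allows deterministic outcomes. Condition (M2) allows matchmakers that never pair players of distant rank.

**Theorem 1. (Classification of transitivity-preserving rules)** *Let $W$ be an Elo-type rule, and consider the following statements.*

*(a) In every regular transitive game with at most three players and no draws, with zero initial ratings and uniformly random pairs, almost surely $P_{ij}>0\Leftrightarrow\theta^t_i>\theta^t_j$ for all $i,j$ and all large $t$.*

*(b) As $x\to+\infty$,*

$$
\frac{W(-x)}{W(x)}\to1\qquad\text{and}\qquad\frac{W(2x)}{W(x)}\to0.\tag{2}
$$

*(c) For every $n$, every regular game, all initial ratings and every admissible matchmaking, almost surely the leaderboard is eventually constant and is a Hamiltonian path, and $|\theta^t_i-\theta^t_j|\to\infty$ for all $i\ne j$.*

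*Then (b) $\Rightarrow$ (c) $\Rightarrow$ (a). If both ratios in (2) have limits in $[0,\infty]$, the three statements are equivalent.*

The first condition in (2) says that, between distant players, an upset is worth as much as an expected win. The mean transfer then has the sign of $P_{ij}$. The second says that the closest pairs eventually outweigh all others, however small their advantage. Only the tails of $W$ matter, and its scale plays no role.

| $W(x)$ | $\lim W(-x)/W(x)$ | $\lim W(2x)/W(x)$ | Satisfies (a) |
|---|---|---|---|
| $K\sigma(-x)$ (Elo) | $\infty$ | $0$ | no |
| $K$ (wins minus losses) | $1$ | $1$ | no |
| $K/(1+x^2)$ | $1$ | $1/4$ | no |
| $K\sigma(x)\sigma(-x)$ | $1$ | $0$ | yes |
| $Ke^{-x^2}$ | $1$ | $0$ | yes |

Under (2), well-separated neighbors repel when they are in the right order and attract otherwise. This resembles sorting by chip-firing [12]. The main difficulty is that an adaptive matchmaker can use the surrounding players to squeeze a correctly ordered pair together, and the mean dynamics then descend no fixed loss. We construct an energy, (5) below, that depends on the game only through its signs. Once the ratings are well separated, it decreases in expectation under every admissible matchmaker.

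The transitive component of a general game in [6] ranks the layers and does not separate the players within a layer. Our rules recover this relation exactly.

**Corollary 1.1. (The almost sure order is the order of the layers)** *Let $W$ be an Elo-type rule satisfying (2), and let $P$ be regular. Under admissible matchmaking, the final leaderboard almost surely lists the layers in the right order. Under (M1), every Hamiltonian path is the final leaderboard with positive probability, and $i$ ends above $j$ almost surely if and only if $i$ lies in a higher layer than $j$.*

## 3 THE SIGMOID RULE

Let $p$ be the winner's expected score under the Elo formula. Elo awards $K(1-p)$ points. The *sigmoid rule* $W=K\sigma'$ awards $Kp(1-p)$. If pairs are drawn independently with probabilities $q_{ij}$, it is stochastic gradient ascent on

$$
\tfrac12\sum_{i<j}q_{ij}P_{ij}\tanh\frac{\theta_i-\theta_j}{2}.
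$$

Compared with hyperbolic Elo, the hyperbolic tangent has moved from the payoff to the rating difference. The objective is now linear in $P$, so a single match gives an unbiased gradient.

**Theorem 2. (Asymptotic shape of the ratings)** *Run the sigmoid rule with any $K>0$ on a regular game under admissible matchmaking. Let $\pi(1),\dots,\pi(n)$ be the final leaderboard. Almost surely,*

$$
\theta^t_{\pi(k)}=\Big(\frac{n+1}{2}-k\Big)\log t+O(1).
$$

*If pairs are drawn independently with fixed probabilities $q_{ij}>0$, then almost surely, for $i=\pi(k)$ and $j=\pi(k+1)$,*

$$
P_{ij}=\lim_{t\to\infty}\frac{k(n-k)}{2Kq_{ij}\,t}\;e^{\theta_i^t-\theta_j^t}.
$$

In a regular transitive game, $\theta^t/\log t$ therefore converges to an evenly spaced ordinal potential. Under fixed matchmaking, the next term recovers the payoffs between neighbors.

We now turn to finite time. For the rest of this section, $P$ is regular and transitive, with $i$ beating $j$ for $i<j$. Pairs are drawn independently with fixed probabilities $q_{ij}>0$. Put $a_{ij}:=q_{ij}P_{ij}$, $\alpha:=\min_{i<j}a_{ij}$, and

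$$
U_\lambda(\theta):=\sum_{i<j}a_{ij}\,\sigma(\theta_j-\theta_i)+\frac\lambda2\|\theta\|_2^2 .
$$

The sigmoid loss is not convex, but with a small penalty all its approximate stationary points have the right order.

**Proposition 2. (No wrongly ordered stationary points)** *Let $\ell:=\log(1/\lambda)\ge4$ and $\lambda n^2\ell\le\alpha^2/8$. If $\sum_i\theta_i=0$ and $\|\nabla U_\lambda(\theta)\|_1\le\lambda$, then $\theta_1>\dots>\theta_n$ and $U_\lambda(\theta)\le\lambda n^3\ell^2$.*

The penalty amounts to a slow decay of the ratings. Starting from $\theta^1=0$, when $i$ scores $y$ against $j$ at time $t$, set

$$
\theta^{t+1}=(1-\eta_t\lambda_t)\,\theta^t+\eta_t(2y-1)\,\sigma'(\theta^t_i-\theta^t_j)(e_i-e_j),\tag{3}
$$

where $\eta_t:=\frac12t^{-4/7}$ and $\lambda_t:=t^{-1/7}$. The common decay factor can be stored once, so a match still touches only two stored ratings. The schedule depends on neither the game nor the matchmaking.

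**Theorem 3. (Polynomial convergence)** *There is an absolute constant $C$ such that, for every regular transitive game, all fixed probabilities $q_{ij}>0$ and every integer $T\ge2$, the update (3) satisfies*

$$
\mathbb P\big(\theta^t_1>\dots>\theta^t_n\ \text{ for all }t\ge2T\big)\ \ge\ 1-\frac{C\,n^2\log^2T}{\alpha^2\,T^{1/7}} .
$$

The exponents have not been optimized. They are much worse than those obtainable by keeping a tally for every pair.

## 4 CONCLUSION AND FUTURE RESEARCH

In games without ties, one number per player and a fixed update suffice to preserve transitivity. Among Elo-type rules whose tail ratios converge, (2) identifies all the updates that do so. There is a price: the ratings diverge, and $\sigma(\theta_i-\theta_j)$ no longer estimates a win probability.

Two questions remain open. First, Theorems 1 and 2 give no bound on the time at which the leaderboard freezes. We do not know whether a fixed rule, without the schedule (3), orders every regular transitive game in polynomial time. Second, our proofs exclude pairs with $P_{ij}=0$, such as two copies of one player. It is natural to ask whether the layers are still ordered correctly when ties occur inside them.

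## A PROOFS AND TECHNICAL COMMENTS

We use three standard facts [13].

- A nonnegative supermartingale $Z$ converges almost surely, and reaches level $z$ with probability at most $Z_0/z$.
- A martingale with bounded increments converges almost surely on the event that its conditional variances are summable.
- For an event $E$ determined by the process, $\mathbb P(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely (Lévy's zero-one law).

The update (1) conserves the sum of the ratings and commutes with translations, so we take this sum to be zero. Let $x_1\ge\dots\ge x_n$ be the sorted ratings, and set

$$
g_k:=x_k-x_{k+1},\qquad g:=\min_kg_k,\qquad S_k:=x_1+\dots+x_k,\qquad\phi(k):=k(n-k).
$$

Then $S_0=S_n=0$ and $g_k=2S_k-S_{k-1}-S_{k+1}$. Inverting gives $S_k=\frac1n\sum_l\min(k,l)\,(n-\max(k,l))\,g_l$. Hence, for $1\le k,l<n$,

$$
\frac{g_k}{2}\le S_k\le\frac{\phi(k)}2\max_mg_m,\qquad S_l\le nS_k.\tag{4}
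$$

*Link* $k$ joins positions $k$ and $k+1$. It is *right*, with sign $s_k=1$, if the upper player beats the lower one. Otherwise it is *wrong*, with $s_k=-1$.

### A.1 Proof of Proposition 1

Use coordinates $(x,y,z)=(P_{12},P_{23},P_{31})$, and put $A=R_1-R_2$, $B=R_2-R_3$, $C=R_3-R_1$. A regular game is transitive unless $x,y,z$ all have the same sign. So $xA$, $yB$ and $zC$ are nonnegative on the other six open octants.

Suppose that $A,B,C$ are not all identically zero. By analyticity there is $m\ge0$ with

$$
(A,B,C)=z^m\,(A_0,B_0,C_0)(x,y)+O(z^{m+1}),
$$

where $A_0,B_0,C_0$ are analytic on $(-1,1)^2$, sum to zero, and are not all identically zero. On the quadrant $x>0>y$, both signs of $z$ give transitive games.

If $m$ is odd, the inequalities $A\ge0\ge B$ force $A_0=B_0=0$ on this quadrant, and hence everywhere. Then $C_0=0$ too, a contradiction.

If $m$ is even, $zC\ge0$ forces $C_0=0$ on this quadrant, and hence everywhere. For $x,y>0$, letting $z\uparrow0$ gives $A_0,B_0\ge0$. As $A_0+B_0=0$, both vanish there, and hence everywhere. This is again a contradiction. ∎

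### A.2 Proof of Theorem 1: sufficiency

Uniform matchmaking satisfies (M1), and the only Hamiltonian path of a regular transitive game is its true order. So (c) implies (a). We now prove that (b) implies (c).

Let $M:=\sup W$ and $\delta:=\min_{i\ne j}|P_{ij}|$. Constants may depend on $n,W,\delta,q$, but never on the ratings or the past. One match changes any rating difference by at most $2M$. The better player of a pair wins their match with probability at least $\delta$. Write $D_k:=\partial/\partial x_k-\partial/\partial x_{k+1}$.

**Lemma 1. (Drift)** *Fix a leaderboard and $r\in\{0,2\}$. Let $F$ be smooth on $\{x_1>\dots>x_n\}$, with $\|\nabla F\|\le Cg^{-r}$ and $\|\nabla^2F\|\le Cg^{-r-1}$. Suppose that*

$$
s_kD_kF\le-g^{-r}\quad\text{whenever }g_k<2g.
$$

*Then there are $B_0\ge4M$ and $c>0$ such that, when $g\ge B_0$, the next match preserves the leaderboard and the conditional expected change of $F$ is at most $-c\,W(g)\,g^{-r}$.*

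**Proof.** Since $g\ge4M$, all gaps stay at least $g/2$ along the update. Suppose that positions $a<b$ meet, at distance $d=x_a-x_b$, and let $\xi$ be the gain of the upper player $i$ against the lower player $j$. By the first condition in (2), for large $g$ we have $|\xi|\le2W(d)\le2W(g)$, and $\xi$ has mean $(P_{ij}+o(1))W(d)$. By Taylor's formula, $F$ changes by

$$
\xi\,(\partial_aF-\partial_bF)+O\big(W(g)^2g^{-r-1}\big).
$$

The remainder is $o(W(g)g^{-r})$. If $d\ge2g$, so is the first term, because $W(d)\le W(2g)=o(W(g))$.

If $d<2g$, the two players are neighbors, joined by some link $k$. The mean of the first term is then at most $-\frac\delta2W(d)g^{-r}$, which is negative. A pair with $d=g$ meets with probability at least $q$. The expected change is therefore at most $\big(-\frac{q\delta}2+o(1)\big)W(g)g^{-r}$. ∎

Call a pair of positions $a<b$ a *run* if the links $a,\dots,b-1$ all have the same sign. Runs need not be maximal. Define

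$$
H(x):=\sum_{\text{runs }(a,b)}\frac{s_a\,9^{\,b-a}}{x_a-x_b}.\tag{5}
$$

If some link $m$ is wrong, define also

$$
Y(x):=2n^2S_m-\sum_{l=1}^{n-1}s_lS_l .
$$

**Lemma 2. (Two energies)** *Lemma 1 applies to $H$ with $r=2$ and to $Y$ with $r=0$. Moreover $Y\ge g$.*

**Proof.** The bounds on the derivatives are immediate. Fix $k$ with $g_k<2g$. The runs contributing to $s_kD_kH$ are of three kinds.

1. The run $(k,k+1)$ contributes $-18/g_k^2\le-g^{-2}$.
2. A longer run $(a,k+1)$ or $(k,b)$ contains link $k$, so it has sign $s_k$. If it has $j$ links and spans a distance $d$, it contributes $-9^j/d^2$.
3. A run $(a,k)$ or $(k+1,b)$ with $j$ links and span $d$ contributes $+9^j/d^2$ if its sign is $s_k$, and $-9^j/d^2$ otherwise.

Consider a positive contribution of the third kind. Adding link $k$ to that run gives a run of the second kind, with $j+1$ links and span $d+g_k<d+2g\le3d$. Its contribution is at most $-9^{j+1}/(3d)^2=-9^j/d^2$, which cancels the positive one. Distinct runs have distinct extensions, so $s_kD_kH\le-g^{-2}$.

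Next, $D_kS_l=\mathbf 1_{k=l}$. So $s_kD_kY=-1$ for $k\ne m$, and $s_mD_mY=-2n^2-1$. Finally, (4) gives $Y\ge n^2S_m\ge g$. ∎

Fix $B_0$ large enough for both energies and for all leaderboards.

**Lemma 3. (Separation)** *For every $B$ there is $c>0$ such that, given any past, the process reaches a state with $g\ge B$ with probability at least $c$.*

**Proof.** Assume $B\ge2M$. We prescribe a bounded number of matches and outcomes, each of conditional probability at least $q\delta$. There are $n-1$ phases. Phase $k$ involves only positions $k,\dots,n$. It makes $g_k$ at least $b:=3^{n-k}B$, and raises $x_k$ by at most $2b$. If $g_k\ge b$ already, it does nothing.

Under (M1), take the two players in positions $k$ and $k+1$, and let the better one win against the other until it leads by at least $3b$. Their midpoint is fixed and lies in $[x_k-b/2,\,x_k]$, where $x_k$ is the value at the start of the phase. The winner thus ends in $[x_k+b,\,x_k+2b]$. The other players from positions $k,\dots,n$ end at or below $x_k$.

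Under (M2), let the player in position $k$ win against its current lower neighbor until $g_k\ge b$. The highest rating below it never increases, so it rises by at most $b+M$.

In both cases the number of matches is bounded, because $W$ is bounded below on compact sets. Phase $k$ leaves $g_{k-1}\ge3b-2b\ge B$, and later phases do not change that gap. ∎

Let $E_B$ be the event that $g\ge B$ at all large times. An *inversion* is a pair in which the lower-placed player beats the higher-placed one.

**Lemma 4. (Trapping)** *For every integer $u\ge0$ and every $B$ there are $B'$ and $c>0$ with the following property. If at a finite stopping time $g\ge B'$ and the leaderboard has at most $u$ inversions, then $E_B$ has conditional probability at least $c$.*

**Proof.** We use induction on $u$. Choose $B_1\ge\max(B,B_0)$. If $u>0$, take $B_1$ also at least the threshold provided for $u-1$ and $B$. Let $B'\ge B_1+4M$ be large.

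Let $\tau$ be the first time at which a right link has gap less than $B_1$, or a wrong link has gap less than $B'$. Up to time $\tau$ the leaderboard is unchanged and $H$ is a supermartingale. Wrong links have gaps at least $B'/2$ up to and including time $\tau$. Hence, for a constant $C$ depending only on $n$, the negative terms of $H$ sum to at least $-C/B'$, and initially $H\le C/B'$.

The stopped process $H+C/B'$ is therefore nonnegative and starts at most at $2C/B'$. If a right link has gap less than $B_1$ at time $\tau$, this process exceeds $1/B_1$. Thus, for $B'$ large,

$$
\mathbb P(\tau<\infty\text{ and some right link has gap}<B_1\text{ at time }\tau)\le\frac{2CB_1}{B'}\le\frac12.\tag{6}
$$

Outside this event there are two cases. If $\tau=\infty$, then $E_B$ holds. This is the only case when $u=0$.

Otherwise, at time $\tau$ all gaps are at least $B_1$, and some wrong link has gap in $[B'-2M,B')$. Let its two players meet repeatedly, the better one winning, until that player leads by at least $B_1$. The final lead is less than $B_1+2M\le B'-2M$. Both players therefore stay inside the interval that they spanned at time $\tau$. They remain neighbors, and no other gap ends smaller than it was at time $\tau$.

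This takes a bounded number of matches, so its probability is bounded below. Afterwards $g\ge B_1$ and there is one inversion fewer, so the induction hypothesis applies. ∎

**Conclusion.** Lemmas 3 and 4, with $u=\binom n2$, give $\mathbb P(E_B\mid\mathcal F_t)\ge c_B>0$ for all $t$. By Lévy's law, $E_B$ holds almost surely. As $B$ is arbitrary, $g\to\infty$ almost surely, and the leaderboard is eventually constant.

It remains to exclude wrong links. Fix a time $t_0$ at which $g\ge B_0$ and some link is wrong. From $t_0$ on, $Y$ stopped when $g<B_0$ is a nonnegative supermartingale, so it is almost surely bounded. Since $Y\ge g$ and $g\to\infty$, it is almost surely stopped.

Almost surely there is a time $t_0$ from which $g\ge B_0$ forever. Taking a countable union over $t_0$, we see that the leaderboard at such a time has no wrong link. It is a Hamiltonian path. ∎

### A.3 Proof of Theorem 1: necessity

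Let $\rho:=\lim W(-x)/W(x)$ and $\gamma:=\lim W(2x)/W(x)$. Note that $\gamma\le1$. We show that (a) fails unless $\rho=1$ and $\gamma=0$.

We use the following escape estimate. Suppose that, up to a stopping time, a process $X$ has increments at most $Cw_t$ in absolute value and conditional drift at least $cw_t$, where $0<w_t\le M$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the stopped process $e^{-\kappa X}$ is a supermartingale for small $\kappa>0$. So the stopped process $X$ falls by $h$ below its starting value with probability at most $e^{-\kappa h}$.

**Case $\rho>1$.** Take two players, the first winning with probability $p\in(\frac12,1)$, where $p<(1-p)\rho$. The lead $X=\theta_1-\theta_2$ has drift $2[pW(X)-(1-p)W(-X)]$, which is negative for large $X$. By supermartingale convergence, almost surely $X$ does not tend to $+\infty$.

Hence $X\le m$ infinitely often for some integer $m$. From $X\le m$, a bounded run of losses makes $X$ negative. By Lévy's law, $X<0$ infinitely often almost surely, so (a) fails.

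**Case $\rho<1$.** Take two players and $p\in(\frac12,1)$ with $p\rho<1-p$. When the lead $X=\theta_2-\theta_1$ of the weaker player is large, its increments are at most $2W(X)$ in size, and its drift is

$$
2[(1-p)W(X)-pW(-X)]\ge cW(X).
$$

An initial run of upsets makes $X$ as large as we wish. By the escape estimate, the weaker player leads forever with positive probability.

**Case $\rho=1$ and $\gamma>0$.** Take the transitive game with $P_{23}=\frac12$ and $P_{12}=P_{13}=\varepsilon:=\gamma^2/100$. Put

$$
u=\theta_2-\theta_1,\qquad v=\theta_1-\theta_3,\qquad d=u+v,\qquad X_1=2u-v,\qquad X_2=2v-u.
$$

Suppose that $X_1,X_2\ge L$, where $L$ is large. Then $u,v\ge d/3$ and $d\ge2L$. So $W(u)$ and $W(v)$ are at most $W(d/4)\le2\gamma^{-2}W(d)$.

A match between players 2 and 3 raises each $X_i$ by $(\frac12+o(1))W(d)$ on average. Each of the other two matches changes $X_i$ by at most five times the transfer, so by at most $10\gamma^{-2}(\varepsilon+o(1))W(d)$ in mean. Hence each $X_i$ has increments $O(W(d))$ and drift at least

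$$
\tfrac13\big(\tfrac12-\tfrac15-o(1)\big)W(d).
$$

An initial run of wins of player 2 against player 3 makes $X_1=X_2$ as large as we wish. By the escape estimate, with positive probability both then stay above $L$ forever. On this event $\theta_2>\theta_1$ forever, although 1 beats 2. ∎

### A.4 Proof of Corollary 1.1

A Hamiltonian path never moves to a higher layer, so it lists the layers in order.

Assume (M1), and let $\pi$ be a Hamiltonian path. Take $B'$ as in (6), with $B_1=B_0$. As long as $\theta_{\pi(k)}-\theta_{\pi(k+1)}<B'$ for some $k$, let $\pi(k)$ win against $\pi(k+1)$. This raises $T_k:=\sum_{l\le k}\theta_{\pi(l)}$ and leaves the other $T_l$ unchanged.

Choose $\Lambda\ge B'+2M$ such that initially $T_l\le\Lambda\phi(l)/2$ for all $l$. After a match at $k$ we have $2T_k-T_{k-1}-T_{k+1}<\Lambda$, so these bounds persist. The ratings stay in a compact set, and each match raises $\sum_lT_l$ by an amount bounded below. The procedure therefore ends.

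At that point the leaderboard is $\pi$, all links are right, and $g\ge B'$. By (6), the leaderboard remains $\pi$ forever with probability at least $\frac12$.

Finally, every strongly connected tournament on at least three vertices has a Hamiltonian cycle [14]. So any player comes first in its layer on some Hamiltonian path, and two players in the same layer end in either order with positive probability. ∎

### A.5 Proof of Theorem 2

Started at any time and stopped when $g<B_0$, the energy $H$ is a bounded supermartingale with drift at most $-cW(g)/g^2$. Since $g\to\infty$, it follows that $W(g)/g^2$ is almost surely summable over time. Hence so is $e^{-2g}$.

For large $t$, the increments of $S_k$ are at most $Ke^{-g}$ in size. The martingale part $N_k$ of $S_k$ therefore converges almost surely. The rest of the argument is pathwise.

Let $b_k(t)$ be $P_{\pi(k)\pi(k+1)}$ times the conditional probability that these two players meet at time $t$. Choose constants $b_k>0$ and $\kappa\ge0$ with $|\log(b_k(t)/b_k)|\le\kappa$ for large $t$. Under fixed matchmaking, take $b_k=b_k(t)$ and $\kappa=0$.

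Every other pair that straddles link $k$ is at distance at least $g_k+g$. The drift of $S_k$ is thus $(1+o(1))\,Kb_k(t)\,e^{-g_k}$.

Let $S^*_k(t)$ be the partial sums of the zero-sum vector whose gaps are $\log(2Kb_kt/\phi(k))$. Then $S_k^*(t)=\frac12\phi(k)\log t+\text{const}$. Put $v_0=v_n=0$ and

$$
v_k(t):=S_k(t)-S_k^*(t)+N_k(\infty)-N_k(t),\qquad(Lv)_k:=2v_k-v_{k-1}-v_{k+1}.
$$

The formula for the drift becomes

$$
\frac{v_k(t+1)-v_k(t)}{\phi(k)}=\frac1{2t}\Big[\frac{b_k(t)}{b_k}\,e^{-(Lv)_k+o(1)}-1+o(1)\Big].\tag{7}
$$

The increments of $v$ tend to zero, so in (7) we may evaluate $Lv$ at time $t+1$.

Fix $\varepsilon>\kappa/2$ and let $m(t):=\max_{1\le k<n}v_k(t)/\phi(k)$. Suppose that $t$ is large and $m(t+1)\ge\varepsilon$. Since $L\phi=2$, a maximizing index at time $t+1$ has $(Lv)_k\ge2\varepsilon$. Then (7) gives $m(t+1)\le m(t)-c/t$ for some $c>0$. As $\sum1/t=\infty$, the sequence $m$ falls below $\varepsilon$ and stays there.

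The same argument shows that $\min_kv_k/\phi(k)$ is eventually above $-\varepsilon$. Hence

$$
\limsup_{t\to\infty}|S_k(t)-S^*_k(t)|\le\kappa\,\phi(k)/2 .
$$

First differences in $k$ give the first claim. When $\kappa=0$, second differences give $g_k-\log(2Kb_kt/\phi(k))\to0$, which is the second claim. ∎

### A.6 Proof of Proposition 2

For a set $A$ of players, put $f(A):=\sum_{i\in A,\,j\notin A}a_{ij}\,\sigma'(\theta_i-\theta_j)$. Summing the coordinates of $\nabla U_\lambda$ over $A$ gives

$$
\Big|f(A)-\lambda\sum_{i\in A}\theta_i\Big|\le\lambda.\tag{8}
$$

Let $A_k$ be the top $k$ players of the leaderboard. By (4), (8) and $\sum_{i<j}a_{ij}\le1$,

$$
\lambda\,(g_k/2-1)\le f(A_k)\le e^{-g_k}.\tag{9}
$$

*No gap is large.* If $g_k>\ell\ge4$, the left side of (9) exceeds $\lambda$ and the right side is below $\lambda$. So every gap is at most $\ell$. By (4) and (8), every set $A$ then satisfies

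$$
f(A)\le\lambda\,(n^2\ell/8+1)\le\lambda n^2\ell/4.
$$

*No gap is small.* For $A=\{1,\dots,i\}$, all terms of $f(A)$ are positive by transitivity. Hence, for $i<j$,

$$
e^{-|\theta_i-\theta_j|}\le4\sigma'(\theta_i-\theta_j)\le\lambda n^2\ell/\alpha\le\alpha/8.
$$

In particular $g\ge\log8>2$.

*No link is wrong.* A wrong link $k$ would give

$$
f(A_k)\le-\frac\alpha4e^{-g_k}+e^{-g_k-g}<0,
$$

which contradicts (9). So $\theta_1>\dots>\theta_n$.

Finally, $\sigma(-x)\le2\sigma'(x)$ for $x\ge0$. The first part of $U_\lambda$ is therefore at most $2\sum_if(\{1,\dots,i\})\le\lambda n^3\ell/2$. By (4), $|\theta_i|\le n\ell/2$, so the penalty is at most $\lambda n^3\ell^2/8$. The sum is at most $\lambda n^3\ell^2$. ∎

### A.7 Proof of Theorem 3

We combine Proposition 2 with the usual descent estimate for nonconvex stochastic gradients (see [15]). Write $U_t:=U_{\lambda_t}(\theta^t)$ and $G_t:=\nabla U_{\lambda_t}(\theta^t)$.

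The update (3) preserves $\sum_i\theta_i=0$. It has the form $\theta^{t+1}=\theta^t-\eta_t\widehat G_t$, where $\widehat G_t$ has conditional mean $G_t$ and conditional variance at most $2(\frac14)^2=\frac18$. For $\lambda\le1$, the Hessian of $U_\lambda$ has norm at most $2$. Since $\eta_t\le\frac12$ and $\lambda_t$ decreases,

$$
\mathbb E[U_{t+1}\mid\mathcal F_t]\le U_t-\frac{\eta_t}2\|G_t\|_2^2+\frac{\eta_t^2}8 .
$$

Thus $Z_t:=U_t+\frac18\sum_{s\ge t}\eta_s^2$ is a nonnegative supermartingale. We have $Z_t-U_t\le\frac14t^{-1/7}$ and $Z_1\le1$, and so

$$
\mathbb E\sum_t\frac{\eta_t}2\|G_t\|_2^2\le1.\tag{10}
$$

We may assume that the error term in the theorem is less than one. For $C$ large enough, the conditions on $\lambda$ in Proposition 2 then hold for every $\lambda_t$ with $T\le t<2T$, and $\log(1/\lambda_t)\le\log T$.

Let $\tau$ be the first $t\ge T$ with $\|G_t\|_1\le\lambda_t$. If $\tau\ge2T$, the sum in (10) is at least

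$$
\sum_{T\le t<2T}\frac{\eta_t\lambda_t^2}{2n}\ge\frac{T^{1/7}}{8n}.
$$

By Markov's inequality, $\mathbb P(\tau\ge2T)\le8nT^{-1/7}$.

If $\tau<2T$, Proposition 2 gives $Z_\tau\le2n^3T^{-1/7}\log^2T$. On the other hand, $Z_t\ge\alpha/2$ whenever $\theta^t_i\le\theta^t_j$ for some $i<j$. By the maximal inequality, the probability that $\tau<2T$ and the order is wrong at some later time is at most $4n^3\alpha^{-1}T^{-1/7}\log^2T$.

Since $\alpha\binom n2\le1$, we have $n\le2/\alpha$. Adding the two probabilities proves the theorem. ∎
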